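\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar{\varepsilon}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\grad}{\nabla}
\newcommand{\defeq}{\triangleq}
\newcommand{\s}{x_{\star}}
\newcommand{\As}{A_{\star}}
\newcommand{\Ls}{L_{\star}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\tgrow}{\tau_{\mathrm{grow}}}
\newcommand{\tconv}{\tau_{\mathrm{conv}}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator*{\minimize}{minimize}

\title{Gradient Descent with Long Steps Finds the Cubic-Regularized\\
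Newton Step at Nearly the Krylov Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze gradient descent, without momentum or line search, on an indefinite
quadratic with a cubic regularizer. Carmon and Duchi showed that a fixed step
size brings it within $\eps$ of the \emph{global minimum} in roughly
$\min\{\kappa,1/\eps\}$ steps, where $\kappa$ is a condition number. We prove
that a predetermined sequence of step sizes reduces this count to its square
root, up to logarithmic factors, in every regime of their theorem. The exponent
$1/2$ matches the lower bound for Krylov subspace methods, so no choice of step
sizes can improve it. Our schedule uses neither $\kappa$ nor the smallest
eigenvalue of the quadratic, and a random perturbation extends the guarantee to
the hard case at a cost logarithmic in the dimension.
\end{abstract}

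\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:problem}
  \minimize_{x\in\R^d}~ f(x)\defeq\frac12x^TAx+b^Tx+\frac{\rho}{3}\norm{x}^3,
\end{equation}
in which $\rho>0$ and the symmetric matrix $A$ may have negative eigenvalues.
The cubic-regularized Newton method~\cite{Griewank81,NesterovPo06,CartisGoTo11}
solves one such problem per iteration. Although $f$ can have many saddle points
and a spurious local minimum, Carmon and Duchi~\cite{CarmonDu19} proved that
gradient descent with a fixed step size approaches its global minimum at a rate
comparable to the one it has on convex functions. They later showed that Krylov
subspace methods are quadratically faster~\cite{CarmonDu18}.

We ask how much of this gap is due to the gradient iteration
\begin{equation}\label{eq:gd}
  x_{t+1}=x_t-\eta_t\grad f(x_t)=x_t-\eta_t\,(Ax_t+b+\rho\norm{x_t}x_t)
\end{equation}
itself, and how much is due to holding $\eta_t$ fixed. Known results point in
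different directions.
\begin{enumerate}[(1)]
\item On convex quadratics, the reciprocals of the roots of a Chebyshev
  polynomial are step sizes that deliver the full square-root
  speedup~\cite{Young53}.
\item On general smooth convex functions they do not, and neither does any
  other predetermined schedule: the best possible iteration count scales
  approximately as $\eps^{-0.786}$ rather than
  $\eps^{-1/2}$~\cite{AltschulerPa23,YeLi26,JeongHo26}.
\item The analysis in~\cite{CarmonDu19} rests on the fact that $\norm{x_t}$
  never decreases. Long steps destroy this property, and a long step taken
  where the curvature is negative can throw the iterate far from the solution.
\end{enumerate}
We show that problem~\eqref{eq:problem}, which is neither convex nor quadratic,
nevertheless behaves like the first case.

\subsection{Outline of our contribution}

Section~\ref{sec:prel} defines the step sizes. They come in blocks of length
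$2^k-1$, for $k=1,2,\ldots$. Each block consists of Chebyshev steps, in a
fractal order, \emph{raised to the power $k/(k+1)$}. This modification shortens
every step by at most a factor of four, yet it makes the block tolerate
relative errors of size $1/\mathrm{poly}(k)$.

Section~\ref{sec:main} states our rates. The main theorem of~\cite{CarmonDu19}
has the form $t\gtrsim\tau K_\eps$, where $\tau$ is a logarithmic term and
$K_\eps$ depends on the regime. Theorem~\ref{thm:main} replaces $K_\eps$ with
$\sqrt{K_\eps}\,\mathrm{polylog}(K_\eps)$. If we omit logarithms and scale the
smoothness of $f$ and the norm of its minimizer to one, the comparison is as
follows.
\begin{center}
\begin{tabular}{lccc}
\hline
 & linear regime & eigengap regime & sublinear regime\\
\hline
fixed step size~\cite{CarmonDu19} & $\kappa$ & $(\eps\,\gap')^{-1/2}$ & $\eps^{-1}$\\
Theorem~\ref{thm:main} & $\kappa^{1/2}$ & $(\eps\,\gap')^{-1/4}$ & $\eps^{-1/2}$\\
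\hline
\end{tabular}
\end{center}
Theorem~\ref{thm:anytime} gives guarantees that need no target accuracy, and
Theorem~\ref{thm:pert} treats the hard case. We prove the three theorems in
Section~\ref{sec:proofs}, leaving technical lemmas to the appendices.
Section~\ref{sec:discussion} compares our rates with lower bounds. The
logarithmic factor in our bounds has a large exponent, which we have not
optimized; our aim is to determine what gradient descent can achieve, and we do
not propose the schedule as a practical solver.

\subsection{Related work}

To our knowledge, the bounds of~\cite{CarmonDu19}, reviewed
in~\cite{CarmonDu20}, are the best available for reaching the global minimum of
non-convex instances of~\eqref{eq:problem} by gradient descent. We take three
ideas from that work: tracking the sign of the iterate along the lowest
eigenvector of $A$, using the exponential growth of that coordinate, and
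perturbing $b$ at random. Accelerated rates are known for other methods. These
either approximate an eigenvector explicitly~\cite{AgarwalAlBuHaMa17,JiangYuZh19}
or minimize $f$ over a growing Krylov subspace~\cite{CarmonDu18}. For
$A\succeq0$, Thomsen and Doikov~\cite{ThomsenDo24} identify the sharp rates of
short-step gradient descent and of general first-order methods.

Chebyshev step sizes go back at least to Young~\cite{Young53}. Lebedev and
Finogenov~\cite{LebedevFi71} found a fractal order in which they are
numerically stable. Agarwal, Goel and Zhang~\cite{AgarwalGoZh21} bound the
products over arbitrary windows of this order, suggest concatenating schedules
of doubling length, and give negative results beyond quadratics.

Closest to ours in technique are the papers of He and Jiang~\cite{HeJi26} and
Liu, Zeng and Zhang~\cite{LiuZeZh26}. They clip Chebyshev-type schedules
adaptively and find $\epsilon$-stationary points of functions with Lipschitz
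gradient and Hessian in about $\epsilon^{-7/4}$ steps. Their non-convex
guarantees concern stationarity and do not address global optimality. We use
the same recursive table of Chebyshev steps as~\cite{HeJi26}, together with a
window bound proved there, and like them we compare each block with a frozen
linear model. The difference lies in how far a block may travel. In
\cite{HeJi26} the change in the Hessian is a generic error, which restricts a
block of $n$ steps to a distance proportional to $n^{-2}$. We exploit the form
of the cubic term to allow distances as large as $1/\mathrm{polylog}(n)$ times
the norm of the solution.

\section{Preliminaries and the step size schedule}\label{sec:prel}

Our notation follows~\cite{CarmonDu19}. We write $\norm{\cdot}$ for the
Euclidean and operator norms, and let $\beta\ge\norm{A}$. The smallest
eigenvalue of $A$ is $-\gamma$, with unit eigenvector $v_1$, and
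$w^{(1)}\defeq v_1^Tw$ for $w\in\R^d$. We let $\gap$ be the distance from
$-\gamma$ to the next distinct eigenvalue, or $\infty$ if there is none.

\subsection{The function $f$ and its global minimizers}

Fix a global minimizer $\s$, which we assume is non-zero, and set
\[
  \As\defeq A+\rho\norm{\s}I,\qquad \mu\defeq\rho\norm{\s}-\gamma,\qquad
  \Ls\defeq\beta+2\rho\norm{\s}.
\]
By~\cite[Theorem~3.1]{CartisGoTo11}, $\As\s=-b$ and $\As\succeq0$. Thus
$\mu\ge0$ is the smallest eigenvalue of $\As$, and $\kappa=\Ls/\mu$ is the
condition number of the problem. Substituting $b=-\As\s$ gives
\begin{align}
  \grad f(x)&=\As(x-\s)+\rho(\norm{x}-\norm{\s})x,\label{eq:grad}\\
  f(x)-f(\s)&=\frac12(x-\s)^T\As(x-\s)
   +\frac{\rho}{6}(\norm{x}-\norm{\s})^2(\norm{\s}+2\norm{x}).\label{eq:gap}
\end{align}
The gradient of $f$ is $\Ls$-Lipschitz on the ball of radius $\norm{\s}$ about
the origin. Since
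$(\rho\norm{\s}-\beta)\norm{\s}\le\norm{b}\le(\rho\norm{\s}+\beta)\norm{\s}$,
the computable quantity
\begin{equation}\label{eq:L}
  L\defeq3\beta+2\sqrt{\rho\norm{b}}\qquad\text{satisfies}\qquad\Ls\le L\le5\Ls.
\end{equation}

\subsection{The schedule and its properties}

Define numbers $\xi_j\in(0,1]$ by
\begin{equation}\label{eq:xi}
  \xi_1=1,\qquad \xi_{2j}=\frac{1-\sqrt{1-\xi_j}}{2},\qquad
  \xi_{2j+1}=\frac{1+\sqrt{1-\xi_j}}{2}\qquad(j\ge1).
\end{equation}
The schedule has two parameters, a base step size $\eta>0$ and a positive
integer $\tau$. A \emph{block of order $k$} consists of $2^k-1$
iterations~\eqref{eq:gd}, with step sizes
\[
  \eta h_1,\ \ldots,\ \eta h_{2^k-1},\qquad\text{where}\quad
  h_j\defeq\xi_j^{-k/(k+1)}.
\]
\emph{Stage $k$} repeats this block
\begin{equation}\label{eq:Mk}
  M_k\defeq\tau\alpha_k^{-5}\quad\text{times, where}\quad
  \alpha_k\defeq\frac{1}{C_0k^{15}},
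\end{equation}
and we run stages $1,2,3,\ldots$ in turn. Here $C_0$ is a sufficiently large
numerical constant, which we take to be an integer. A \emph{checkpoint} is a
time $t$ at which a block starts. The checkpoints depend only on $\tau$, and
every interval $[T,2T]$ with $T\ge1$ contains one.

All our results use the following two assumptions.
\begin{assumption}\label{assu:step}
  The step sizes in~\eqref{eq:gd} follow the schedule above, with
  $\eta\le1/(C_0^3\Ls)$.
\end{assumption}
\begin{assumption}\label{assu:init}
  The initial point satisfies $\norm{x_0}\le\norm{\s}$ and
  $b^{(1)}x_0^{(1)}\le0$.
\end{assumption}
\noindent
Assumption~\ref{assu:init} covers $x_0=0$ and every other initialization
permitted in~\cite{CarmonDu19}.

The next lemma contains everything we need to know about a block; we prove it
in Appendix~\ref{app:schedule}. Here and in all proofs, $\lesssim$ and
$O(\cdot)$ hide numerical constants that do not depend on $C_0$.

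\begin{lemma}\label{lem:schedule}
  Let $k\ge1$, $n=2^k$ and $\theta=4^{-k}$. For $0\le s<t\le n$ define
  $P_{s,t}(\lambda)\defeq\prod_{s<j<t}(1-h_j\lambda)$, and let $P\defeq P_{0,n}$.
  \begin{enumerate}[(i)]
  \item We have $1\le h_j\le1/\theta$ for all $j$, and
    $\max_jh_j\ge1/(40\theta)$.
  \item For all $\lambda\in[0,1]$ and $1\le t\le n$,
    \[
      1-P(\lambda)^2\ge\frac{\lambda}{40(\lambda+\theta)},\qquad
      |P(\lambda)|\le2e^{-n\sqrt\lambda/(14k)},\qquad
      |P_{0,t}(\lambda)|\lesssim k^2.
    \]
  \item There are weights $u_1,\ldots,u_n\ge1$ such that $u_n\le2$,
    $\sum_{s=1}^{n-1}h_su_s\le28k/\theta$, and
    \[
      \sum_{s=1}^{t-1}h_su_s\max_{\lambda\in[0,1]}(\lambda+\theta)|P_{s,t}(\lambda)|
      \lesssim k^6u_t\qquad\text{for all }1\le t\le n.
    \]
  \end{enumerate}
\end{lemma}

Part (ii) says that on a convex quadratic a block makes as much progress as
about $n^2$ short steps. Part (iii) is the stability property. If the gradients
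stay under the envelope $u_t$ and each step commits a small relative error, the
accumulated effect of the errors stays under the same envelope.

\section{Non-asymptotic convergence rates}\label{sec:main}

For $\eps>0$, let $\beps\defeq\eps/(10\norm{\s}^2)$ and
$\gap'\defeq\min\{\gap,\rho\norm{\s}\}$, and define
\begin{equation}\label{eq:K}
  K_\eps\defeq\frac1\eta\cdot
  \begin{cases}
    1/\mu & \text{if }\beps\le\mu,\\
    1/\sqrt{\beps\,\gap'} & \text{if }\mu<\beps\le\gap',\\
    1/\beps & \text{otherwise,}
  \end{cases}
\end{equation}
as well as
\[
  \tgrow\defeq\log\left(1+\frac{\gamma^2}{4\rho|b^{(1)}|}\right)
  \qquad\text{and}\qquad
  \tconv(\eps)\defeq\log\frac{\Ls\norm{\s}^2}{\eps}.
\]
We set $\tgrow=0$ if $\gamma\le0$, and $\tgrow=\infty$ if $\gamma>0$ and
$b^{(1)}=0$. In this notation, Theorem~3.1 of~\cite{CarmonDu19} guarantees
accuracy $\eps$ after $6(\tgrow+\tconv(\eps))K_\eps$ steps of fixed size
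$\eta$. Our bounds involve instead the function
\[
  \cT(K)\defeq C_1\sqrt{K+2}\,\log^{75}(K+2),
\]
where $C_1$ is a numerical constant.

\begin{theorem}\label{thm:main}
  Let Assumptions~\ref{assu:step} and~\ref{assu:init} hold, let $\eps>0$, and
  suppose that $\tau\ge\max\{\tgrow,\tconv(\eps)\}$. Then
  $\norm{x_t-\s}\le3\norm{\s}$ for all $t$, and
  \[
    f(x_t)\le f(\s)+\eps\qquad\text{at every checkpoint }t\ge\tau\,\cT(K_\eps).
  \]
\end{theorem}

We prove the theorem in Section~\ref{sec:proof-main}. The condition
$\tau\ge\tconv(\eps)$ enters only in the first case of~\eqref{eq:K}. A single
schedule with $\tau\ge\tgrow$ therefore attains the other two rates for all
$\eps$ at once. The next theorem, proved in Section~\ref{sec:proof-anytime},
shows that this schedule also adapts to the spectral content of $\s$, and that
only one logarithm remains in its eventual rate.

\begin{theorem}\label{thm:anytime}
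  Let Assumptions~\ref{assu:step} and~\ref{assu:init} hold, with
  $\tau\ge\tgrow$.
  \begin{enumerate}[(i)]
  \item For every $\vartheta>0$ and every checkpoint
    $t\ge\tau\,\cT(1/(\eta\vartheta))$,
    \[
      f(x_t)-f(\s)\le\vartheta^2\left(\s^T(\As+\vartheta I)^{-1}\s
      +\frac{\norm{\s}}{\rho}\right).
    \]
  \item There is a numerical constant $c>0$ such that, if $\mu>0$, then at
    every checkpoint $t\ge\tau\,\cT(1/(\eta\mu))$,
    \[
      f(x_t)-f(\s)\le\mu\norm{\s}^2
      \exp\left(-\frac{c\,t\sqrt{\eta\mu}}{\log t}\right).
    \]
  \end{enumerate}
\end{theorem}

Both theorems require an upper bound on $\tgrow$, which is infinite when
$\gamma>0$ and $b^{(1)}=0$. The random perturbation of~\cite{CarmonDu19}
supplies such a bound for every instance; see Section~\ref{sec:proof-pert} for
the proof.

\begin{theorem}\label{thm:pert}
  Let $d\ge3$, $0<\eps\le\Ls\norm{\s}^2$ and $\delta,\bar\sigma\in(0,1]$. Draw
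  $q$ uniformly from the unit sphere and set
  \[
    \tilde b=b+\sigma q,\qquad
    \sigma=\bar\sigma\cdot\frac{\rho\eps^2}{200\Ls^2\norm{\s}^2}.
  \]
  Run the schedule from $\tilde x_0=0$ with $\tilde b$ in place of $b$, using
  \[
    \eta\le\frac{1}{2C_0^3\Ls}\qquad\text{and}\qquad
    \tau\ge\log\left(1+\frac{50\sqrt d}{\bar\sigma\delta}\right)+2\tconv(\eps).
  \]
  With probability at least $1-\delta$, the iterates satisfy
  $f(\tilde x_t)\le f(\s)+3\eps$ at every checkpoint
  $t\ge\tau\,\cT(2K_\eps)$.
\end{theorem}

Since $\eta K_\eps\le\min\{1/\mu,1/\beps\}$, the bounds~\eqref{eq:L} yield a
simpler statement.

\begin{corollary}\label{cor:main}
  In Theorem~\ref{thm:pert}, take $\eta=1/(2C_0^3L)$, $\bar\sigma=1$ and the
  smallest permitted $\tau$, and let
  $\kappa_\eps\defeq\min\{\Ls/\mu,\ \Ls\norm{\s}^2/\eps\}$. With probability at
  least $1-\delta$, we have $f(\tilde x_t)\le f(\s)+3\eps$ at every checkpoint
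  \[
    t\ge C_2\sqrt{\kappa_\eps}\,\log^{75}(2\kappa_\eps)\,
    \log\left(\frac d\delta\cdot\frac{\Ls\norm{\s}^2}{\eps}\right),
  \]
  where $C_2$ is a numerical constant.
\end{corollary}

Two remarks help to interpret these results.
\begin{enumerate}[(i)]
\item The method stores one iterate and performs one product with $A$ per step.
  Its step sizes depend on the instance only through $\eta$ and $\tau$. In
  Theorem~\ref{thm:pert}, crude estimates of $\norm{\s}$ suffice to choose
  $\sigma$ and $\tau$, because they affect the bound only inside a logarithm.
\item The objective may increase sharply right after a long step. This is why
  we bound its value at checkpoints only.
\end{enumerate}

\section{Proofs of main results}\label{sec:proofs}

The substitution $x\mapsto\eta\rho x$, $A\mapsto\eta A$,
$b\mapsto\eta^2\rho b$, $f\mapsto\eta^3\rho^2f$ turns the iteration into one
with $\eta=\rho=1$. It multiplies $\mu$, $\gap'$, $\beps$ and $\Ls$ by $\eta$,
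and it preserves $K_\eps$, $\tgrow$ and $\tconv$. Except in
Section~\ref{sec:proof-pert}, we therefore assume
\[
  \eta=\rho=1,\qquad\Ls\le C_0^{-3},\qquad\tau\ge\tgrow,
\]
and that Assumption~\ref{assu:init} holds. We abbreviate
\[
  r\defeq\norm{\s},\qquad F(x)\defeq f(x)-f(\s),\qquad\nu(x)\defeq\norm{x}-r.
\]
For any $x,z\in\R^d$, with $\Delta=x-z$ and $w=\norm{x}-\norm{z}$,
formula~\eqref{eq:grad} gives
\begin{align}
  \grad f(x)-\grad f(z)&=\As\Delta+wz+\nu(x)\Delta,\label{eq:secant}\\
  (\grad f(x)-\grad f(z))^T\Delta&=\Delta^T\As\Delta
   +\frac{\nu(x)+\nu(z)}{2}\norm{\Delta}^2+\frac{w^2}{2}(\norm{x}+\norm{z}).
   \label{eq:secant-inner}
\end{align}
Take $z=\s$ in~\eqref{eq:secant-inner} and compare with~\eqref{eq:gap}. As
$\nu(x)+\gamma-\norm{x}=-\mu$ and $\As\succeq\mu I$, we obtain
\begin{equation}\label{eq:dichotomy}
  F(x)\le\grad f(x)^T(x-\s)+\frac{\gamma-\norm{x}}{2}\norm{x-\s}^2.
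\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

The proof has three parts. We first identify a region in which a block of order
$k$ is stable. We then show that stage $k$ carries the iterate into the region
for order $k+1$, regardless of the saddle points it meets. Finally, we read off
the rates from the size of these regions.

\subsubsection{Stability of a single block}

Let $\theta_k\defeq4^{-k}$, and define
\[
  \norm{y}_k^2\defeq\theta_k\,y^T(\As+\theta_kI)^{-1}y\le\norm{y}^2,
  \qquad
  a_k^2\defeq\norm{\s}_k^2+r\min\{\theta_k,r\}.
\]
Roughly, $a_k$ is the length of the part of $\s$ on which $\As$ is smaller than
$\theta_k$. The definition implies
\begin{equation}\label{eq:a}
  a_k^2\le2r^2\qquad\text{and}\qquad a_{k+1}^2\ge a_k^2/4.
\end{equation}
We measure progress with the potential $\Phi_k$ and its normalized version
$X_k$,
\[
  \Phi_k(z)\defeq F(z)+\frac{\norm{\grad f(z)}^2}{2\theta_k},\qquad
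  X_k(z)\defeq\sqrt{\frac{\Phi_k(z)}{\theta_ka_k^2}}.
\]
We call $z$ \emph{$k$-admissible} if $\norm{z-\s}\le3r$ and
$X_k(z)\le\alpha_k$. Note that
\begin{equation}\label{eq:G}
  \norm{\grad f(z)}\le\sqrt2\,X_k(z)\,\theta_ka_k.
\end{equation}
When $k$ is clear from the context we drop it from $\theta_k$, $a_k$ and
$\alpha_k$. Admissible points have the following properties, which we verify in
Appendix~\ref{app:geometry}.

\begin{lemma}\label{lem:geometry}
  If $z$ is $k$-admissible, then
  \[
    \norm{z-\s}\le3a,\qquad|\nu(z)|\le5X_k(z)\theta,\qquad
    \norm{z}_k^2+\theta\norm{z}+\theta^2\ge a^2/2.
  \]
\end{lemma}

The next lemma is the core of the argument. It says that a block started at an
admissible point behaves as it would on a convex quadratic. Its proof is in
Appendix~\ref{app:block}.

\begin{lemma}\label{lem:block}
  Let $z$ be $k$-admissible, $G=\norm{\grad f(z)}$ and $n=2^k$. Let $y_1=z$ and
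  $y_{t+1}=y_t-h_t\grad f(y_t)$, for $1\le t<n$, be the points of a block of
  order $k$. Then
  \begin{enumerate}[(i)]
  \item $\sum_{t<n}h_t\norm{\grad f(y_t)}\lesssim k^3G/\theta$;
  \item $\sum_{t<n}h_t\big|\norm{y_t}-\norm{z}\big|\lesssim k^4G/(\theta a)$;
  \item $\Phi_k(y_n)\le\Phi_k(z)-G^2/(100\theta)$;
  \item $\norm{\grad f(y_n)}\le
    \big(2e^{-n\sqrt\mu/(14k)}+X_k(z)/(8\alpha)\big)G$.
  \end{enumerate}
\end{lemma}

\subsubsection{Exponential growth and the passage between stages}

By part (iii) of Lemma~\ref{lem:block}, progress can stall only where the
gradient is small. If $F$ is still large at such a point,
inequality~\eqref{eq:dichotomy} shows that $\gamma-\norm{z}$ is positive, and
the first eigen-coordinate of the iterate then grows geometrically.

\begin{lemma}\label{lem:stage}
  Suppose that for each $j\le k$, every block of stage $j$ starts at a
  $j$-admissible point. Then the point at which stage $k$ ends satisfies
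  $X_{k+1}\le\alpha_{k+1}$.
\end{lemma}
\begin{proof}
Let $\zeta\defeq\alpha_{k+1}^2/64$, so that $2^{-36}\alpha^2\le\zeta\le\alpha^2$.
By~\eqref{eq:a} and $\Phi_{k+1}\le4\Phi_k$, it suffices to show that
$\Phi_k\le\zeta\theta a^2$ at the end of the stage. Suppose not. As $\Phi_k$
does not increase from one checkpoint of the stage to the next, all $M_k$
blocks start at points $z$ with $\Phi_k(z)>\zeta\theta a^2$.

Call a block \emph{stalled} if
$\norm{\grad f(z)}<\alpha^{1/3}\zeta\theta a$. Every other block lowers
$\Phi_k$ by at least $\alpha^{2/3}\zeta^2\theta a^2/100$. The stage begins with
$\Phi_k\le\alpha^2\theta a^2$, so only $O(\alpha^{-8/3})$ blocks are not
stalled. For large $C_0$ this is less than $M_k$, and so some block is stalled.

Let a stalled block start at $z$, and put $\Lambda=\gamma-\norm{z}$.
Inequality~\eqref{eq:dichotomy} and $\norm{z-\s}\le3a$ give
\[
  \frac\Lambda2\norm{z-\s}^2\ge F(z)-3a\norm{\grad f(z)}
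  \ge(1-4\alpha^{1/3})\zeta\theta a^2\ge\frac{\zeta\theta a^2}{2}.
\]
Therefore
\begin{equation}\label{eq:stalled}
  \gamma\ge\Lambda\ge\zeta\theta/9\qquad\text{and}\qquad
  \mu=-\nu(z)-\Lambda\le5\alpha\theta.
\end{equation}
In particular $\gamma>0$, and so $b^{(1)}\ne0$ because $\tgrow$ is finite.
Choose the sign of $v_1$ so that $b^{(1)}<0$; then $x_0^{(1)}\ge0$. In any
block,
\begin{equation}\label{eq:first}
  y_{t+1}^{(1)}=\big(1+h_t(\gamma-\norm{y_t})\big)y_t^{(1)}+h_t|b^{(1)}|.
\end{equation}

We claim that the multiplier in~\eqref{eq:first} is non-negative throughout
stages $1,\ldots,k$. Consider a block of stage $j\le k$, and let
$w_t=\norm{y_t}-\norm{y_1}$. By~\eqref{eq:stalled} we have
$\mu\le5\alpha_j\theta_j$. Lemmas~\ref{lem:geometry} and~\ref{lem:block}(ii),
the bound~\eqref{eq:G}, and $h_t\le1/\theta_j$ then give
\[
  h_t\big|\gamma-\norm{y_t}\big|\le h_t(\mu+|\nu(y_1)|)+h_t|w_t|
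  \lesssim j^4\alpha_j\le1/C_0,
\]
which proves the claim. It follows that every block in these stages ends with
first coordinate at least $|b^{(1)}|$.

In a stalled block, the multiplier equals
$1+h_t\Lambda-h_tw_t\ge(1+h_t\Lambda)(1-h_t|w_t|)$. Moreover,
Lemma~\ref{lem:block}(ii) gives
$\sum_th_t|w_t|\lesssim k^4\alpha^{1/3}\zeta\le C_0^{-1/3}\zeta$. Using
$\max_th_t\ge1/(40\theta)$ and~\eqref{eq:stalled}, we find that
\[
  y_n^{(1)}\ge\left(1+\frac{\zeta}{360}\right)
  \Big(1-\sum_th_t|w_t|\Big)y_1^{(1)}\ge e^{\zeta/400}y_1^{(1)}.
\]

Now consider $J\ge2$ consecutive stalled blocks. The first ends with first
coordinate at least $|b^{(1)}|$, and the last starts at a point of norm less
than $\gamma$. Hence $|b^{(1)}|e^{(J-2)\zeta/400}\le\gamma$. Since
$\gamma^2/|b^{(1)}|\le4e^\tau$ and $\gamma\ge\zeta\theta/9$,
\[
  J\le2+\frac{400}{\zeta}\log\frac{36e^\tau}{\zeta\theta}
  \lesssim\alpha^{-2}\left(\tau+k+\log\frac1\alpha\right)
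  \lesssim\tau\alpha^{-13/6}.
\]
The stage thus has $O(\alpha^{-8/3}\cdot\tau\alpha^{-13/6})=O(\tau\alpha^{-29/6})$
blocks in all. For large $C_0$ this contradicts $M_k=\tau\alpha^{-5}$.
\end{proof}

\begin{proposition}\label{prop:invariant}
  For every $k$, every block of stage $k$ starts and ends at $k$-admissible
  points. Moreover, $\norm{x_t-\s}\le3r$ for all $t$.
\end{proposition}
\begin{proof}
We have $\norm{x_0-\s}\le2r$, and $a_1\ge r$ because $r\le\theta_1$. By
smoothness,
\[
  \Phi_1(x_0)\le2\Ls r^2+8\Ls^2r^2\le10C_0^{-3}r^2\le\alpha_1^2\theta_1a_1^2,
\]
so $x_0$ is $1$-admissible. We continue by induction over the blocks. Assume
that all blocks up to and including the current one, which belongs to stage
$k$, start at points admissible for their stage.

Let $\Pi$ be the projection onto the ball of radius $2r$ about $\s$, and let
$\psi(x)=\norm{x-\Pi(x)}^2$. If $x$ is outside this ball then $\nu(x)>0$, and
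\eqref{eq:secant-inner} with $z=\s$ gives $\grad f(x)^T(x-\s)\ge0$. Hence
$\grad f(x)^T(x-\Pi(x))\ge0$ for all $x$, and
\[
  \psi(x_{t+1})\le\norm{x_{t+1}-\Pi(x_t)}^2
  \le\psi(x_t)+\eta_t^2\norm{\grad f(x_t)}^2.
\]
By Lemma~\ref{lem:block}(i), the last terms sum to $O(j^6G^2/\theta_j^2)$ over
a block of stage $j$ with initial gradient norm $G$. By
Lemma~\ref{lem:block}(iii), the values $G^2/\theta_j^2$ of the blocks of stage
$j$ considered so far sum to at most $100\alpha_j^2a_j^2\le200\alpha_j^2r^2$.
Since $\psi(x_0)=0$, all iterates through the end of the current block satisfy
$\psi(x_t)\le O(r^2\sum_jj^6\alpha_j^2)\le r^2$, and so $\norm{x_t-\s}\le3r$.

Together with Lemma~\ref{lem:block}(iii), this shows that the current block
ends at a $k$-admissible point. If the block is the last of its stage, that
point is also $(k+1)$-admissible by Lemma~\ref{lem:stage}.
\end{proof}

\subsubsection{Sublinear and linear convergence}\label{sec:rates}

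Stage $k$ ends at time $t_k\defeq\sum_{j\le k}M_j(2^j-1)$, and
\begin{equation}\label{eq:tk}
  2^k\le t_k\le2^{k+1}M_k=2C_0^5\,\tau\,2^kk^{75}.
\end{equation}
The smallest $k\ge1$ with $4^k\ge K$ has $2^k\le2\sqrt{K+2}$. For a suitable
$C_1$, the following therefore holds for all $K>0$:
\begin{equation}\label{eq:time}
  \begin{gathered}
  \text{every checkpoint }t\ge\tau\,\cT(K)\text{ starts a block of some stage }k+1,\\
  \text{where }k\ge1\text{ and }\theta_k\le1/K.
  \end{gathered}
\end{equation}
Fix such a checkpoint for $K=K_\eps$. By Proposition~\ref{prop:invariant},
$x_t$ is $(k+1)$-admissible. We treat the cases of~\eqref{eq:K} in reverse
order.

\paragraph{Sublinear regime.} Here $\theta_{k+1}\le\beps$, and
$F(x_t)\le\alpha_{k+1}^2\theta_{k+1}a_{k+1}^2\le\beps r^2\le\eps$.

\paragraph{Eigengap regime.} Write $\theta=\theta_{k+1}$,
$\alpha=\alpha_{k+1}$ and $e=x_t-\s$. Here $\theta^2\le\beps\,\gap'$ and
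$\mu<\beps$. From~\eqref{eq:grad}, \eqref{eq:G}, Lemma~\ref{lem:geometry} and
$\norm{x_t}\le4r$,
\[
  \norm{\As e}\le\norm{\grad f(x_t)}+|\nu(x_t)|\norm{x_t}
  \le22\alpha\theta r\le\theta r.
\]
Every eigenvalue of $\As$ equals $\mu$ or is at least $\gap$, so
\[
  e^T\As e\le\mu\norm{e}^2+\norm{\As e}^2/\gap\le10\beps r^2.
\]
The last term of~\eqref{eq:gap} is at most
$\frac32r(5\alpha\theta)^2\le\theta^2r^2/\gap'\le\beps r^2$. Hence
$F(x_t)\le6\beps r^2\le\eps$.

\paragraph{Linear regime.} Here $\theta_k\le\mu$. A $k$-admissible point $z$
has $\gamma-\norm{z}=-\mu-\nu(z)\le-\mu/2$. With $G=\norm{\grad f(z)}$,
inequality~\eqref{eq:dichotomy} gives
$F(z)\le G\norm{z-\s}-\frac\mu4\norm{z-\s}^2\le G^2/\mu$, and therefore
\begin{equation}\label{eq:PL}
  \frac{G^2}{2\theta_k}\le\Phi_k(z)\le\frac{3G^2}{2\theta_k}.
\end{equation}
By Lemma~\ref{lem:block}(iii), each block of stage $k$ multiplies $\Phi_k$ by
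at most $1-1/150$. Let $Y_{\rm end}\defeq X_k(x_{t_k})/\alpha_k$. Then
$Y_{\rm end}^2\le e^{-M_k/150}$, and
\begin{equation}\label{eq:linear}
  F(x_t)\le\Phi_{k+1}(x_t)\le\Phi_{k+1}(x_{t_k})\le4\Phi_k(x_{t_k})
  \le\mu r^2\,Y_{\rm end}^2.
\end{equation}
As $M_k/150\ge\tau\ge\tconv(\eps)$ and $\mu\le\Ls$, the right-hand side is at
most $\eps$. This completes the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:anytime}}\label{sec:proof-anytime}

For part (i), apply~\eqref{eq:time} with $K=1/\vartheta$, and let
$\theta=\theta_{k+1}\le\vartheta$. Admissibility gives
$F(x_t)\le\theta a_{k+1}^2\le\theta^2(\s^T(\As+\theta I)^{-1}\s+r)$, and the
last expression increases with $\theta$.

For part (ii), apply~\eqref{eq:time} with $K=1/\mu$. The bounds~\eqref{eq:PL}
and~\eqref{eq:linear} remain valid. By~\eqref{eq:tk} we have
$2^k\le t\le t_{k+1}\lesssim2^kM_k$, so it suffices to prove that
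\begin{equation}\label{eq:goal}
  Y_{\rm end}^2\le\chi^{M_k/450},\qquad\text{where}\quad
  \chi\defeq\exp\left(-\frac{2^k\sqrt\mu}{28k}\right).
\end{equation}
If $\chi>1/16$ then $\log(1/\chi)<3$, and \eqref{eq:goal} follows from
$Y_{\rm end}^2\le e^{-M_k/150}$.

Suppose that $\chi\le1/16$. Let $Y$ and $Y'$ be the values of $X_k/\alpha_k$ at
the start and the end of a block of stage $k$. By~\eqref{eq:PL} and
Lemma~\ref{lem:block}(iv),
\[
  Y'\le\sqrt3\left(2\chi^2+\frac Y8\right)Y\le\frac12\max\{\chi,Y\}\,Y.
\]
Initially $Y\le1$, and $Y'/2\le(Y/2)^2$ for as long as $Y\ge\chi$. Since
$\chi\ge2^{-2^k}$, we have $Y\le\chi$ after $k+1$ blocks. Each later block
multiplies $Y$ by at most $\chi$. At least $M_k/2$ blocks remain, so
$Y_{\rm end}^2\le\chi^{M_k}$, which implies~\eqref{eq:goal}.

\subsection{Proof of Theorem~\ref{thm:pert}}\label{sec:proof-pert}

We adapt the perturbation argument of~\cite{CarmonDu19}, applying
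Theorem~\ref{thm:main} to the perturbed problem with accuracy $2\eps$. We work
in the original scale, mark the quantities of the perturbed problem with a
tilde, and write $r=\norm{\s}$ and $\tilde r=\norm{\tilde x_\star}$.

\paragraph{The norm of the solution.} If $\tilde r>r$, then
$\tilde x_\star=(\As+\rho(\tilde r-r)I)^{-1}(\As\s-\sigma q)$, and so
$\tilde r\le r+\sigma/(\rho(\tilde r-r))$. The case $\tilde r<r$ is symmetric.
Thus $|\tilde r-r|\le\sqrt{\sigma/\rho}\le\eps/(14\Ls r)$. Using
$\eps\le\Ls r^2$ and $\Ls\ge2\rho r$, we get
\[
  |\tilde r-r|\le r/14\qquad\text{and}\qquad|\tilde\mu-\mu|\le\beps/2.
\]
In particular $\tilde L_\star\le\frac{15}{14}\Ls$, so
Assumption~\ref{assu:step} holds for the perturbed problem.

\paragraph{The factor $K$.} We claim that $\tilde K_{2\eps}\le2K_\eps$. If
$\beps\le\mu$, then $1/(\eta\tilde K_{2\eps})\ge\tilde\mu\ge\mu/2$. If
$\mu<\beps$, then $\tilde\mu<1.5\beps$, whereas
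$2\eps/(10\tilde r^2)\ge1.7\beps$. The perturbed problem is then not in the
first case of~\eqref{eq:K}, and
\[
  \frac{1}{\eta\tilde K_{2\eps}}
  \ge\max\left\{1.7\beps,\sqrt{1.7\beps\cdot\tfrac{13}{14}\gap'}\right\}
  \ge\max\left\{\beps,\sqrt{\beps\,\gap'}\right\}=\frac{1}{\eta K_\eps}.
\]

\paragraph{The parameter $\tau$.} For $d\ge3$ the density of $q^{(1)}$ is at
most $\sqrt{d/(2\pi)}$. Hence $|\tilde b^{(1)}|\ge\sigma\delta/\sqrt d$ with
probability at least $1-\delta$. On this event, $\gamma\le\rho r$ gives
\[
  \tilde\tau_{\rm grow}\le\log\left(1+\frac{50\sqrt d}{\bar\sigma\delta}
  \Big(\frac{\Ls r^2}{\eps}\Big)^2\right)\le\tau.
\]
Also $\tilde\tau_{\rm conv}(2\eps)\le\tconv(\eps)\le\tau$, because
$(15/14)^3<2$.

\paragraph{The objective value.} At the stated checkpoints,
Theorem~\ref{thm:main} gives $\norm{\tilde x_t}\le4\tilde r$ and
$\tilde f(\tilde x_t)\le\tilde f(\tilde x_\star)+2\eps\le\tilde f(\s)+2\eps$.
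Since $|f(x)-\tilde f(x)|\le\sigma\norm{x}$ and $\sigma r\le\eps/400$,
\[
  f(\tilde x_t)\le f(\s)+2\eps+\sigma(r+4\tilde r)\le f(\s)+3\eps.
\]

\section{Discussion}\label{sec:discussion}

\subsection{Comparison with Krylov subspace methods}

When $x_0=0$, the iterate $x_t$ lies in
$\mathcal K_t=\mathrm{span}\{b,Ab,\ldots,A^{t-1}b\}$, whatever the step sizes.
A special case of~\cite[Theorem~5]{CarmonDu18} states that for all $t<d$ and
$\beta,\mu>0$ there is an instance with $\gamma=0$, $\norm{A}=\beta$ and
$\rho\norm{\s}=\mu$ on which every $x\in\mathcal K_t$ satisfies
\[
  f(x)-f(\s)>\frac34\big(f(0)-f(\s)\big)
  \exp\left(-\frac{4t}{\sqrt{1+\beta/\mu}-1}\right).
\]
By~\eqref{eq:gap}, $f(0)-f(\s)\ge\frac23\mu\norm{\s}^2$ on this instance. Take
$\beta\ge\mu$ and $\eps=\mu\norm{\s}^2/4$. Both terms in the definition of
$\kappa_\eps$ are then of order $\beta/\mu$, and guaranteeing accuracy $\eps$
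requires $t\gtrsim\sqrt{\kappa_\eps}$. Corollary~\ref{cor:main} is therefore
optimal up to logarithmic factors among all step size rules, including adaptive
ones. We make no such claim for the eigengap regime.

By the same inclusion, exact minimization over $\mathcal K_t$ is never less
accurate than our method, and the bounds of~\cite{CarmonDu18} carry fewer
logarithms than ours. The inclusion also transfers our guarantees to Krylov
solutions. This adds the rate $(\eps\,\gap')^{-1/4}$ and
Theorem~\ref{thm:anytime}(i) to the two bounds given
in~\cite[Corollary~4]{CarmonDu18}.

\subsection{Comparison with convex optimization}

The exponent $1/2$ is smaller than the exponent
$\log_{1+\sqrt2}2\approx0.786$ that is optimal for predetermined schedules on
smooth convex functions~\cite{AltschulerPa23,YeLi26,JeongHo26}. What makes this
possible is that the non-linearity of $\grad f$ enters through the single
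number $\norm{x}$. Its leading effect is to push the iterate radially, a
direction in which the regularizer itself supplies curvature
(Lemma~\ref{lem:radial}).

When $A\succeq0$ we have $\mu\ge\rho\norm{\s}$, and so
$\eta K_\eps\le(10/(\rho^2\eps))^{1/3}$. Theorem~\ref{thm:main} then gives an
iteration count that scales as $\eps^{-1/6}$ up to logarithms. Thomsen and
Doikov~\cite{ThomsenDo24} show that this exponent is optimal for first-order
methods, and that one-step methods need $\eps^{-1/3}$ iterations. The latter
bound assumes a limit on the progress of each step, which long steps do not
obey.

We do not know whether a predetermined schedule can match the Krylov rates on
problem~\eqref{eq:problem} to within a constant factor.

\appendix
\part*{Appendix}

\section{Proof of Lemma~\ref{lem:schedule}}\label{app:schedule}

Let $\val(j)$ be the exponent of the largest power of two dividing $j$, and set
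$m_j\defeq4^{\val(j)}$ and $p\defeq k/(k+1)$. For $0\le s<t\le n$, let
$m_{s,t}\defeq\max_{s<j<t}m_j$, with $m_{s,t}=0$ if $t=s+1$.

\subsection{The size of the steps}

Write $\xi_j=\sin^2\phi_j$ with $\phi_j\in(0,\pi/2]$. By~\eqref{eq:xi},
$\phi_{2j}=\phi_j/2$, and $\phi_j\ge\pi/4$ for odd $j$. Hence
$\xi_j=\sin^2(2^{-\val(j)}\phi)$ for some $\phi\in[\pi/4,\pi/2]$. Concavity of
the sine gives $1/(2m_j)\le\xi_j\le\pi^2/(4m_j)$. For $j<n$ this implies
$\xi_j\ge2\theta$, and so $\xi_j^{1/(k+1)}\ge1/4$. Therefore
\begin{equation}\label{eq:h}
  \max\{1,m_j/10\}\le h_j\le2m_j.
\end{equation}
As $\max_{j<n}m_j=1/(4\theta)$, part (i) follows.

\subsection{Products over windows}

For a set of indices $J$, let $\hat P_J(\lambda)=\prod_{j\in J}(1-\lambda/\xi_j)$.
The map $S(\lambda)=4\lambda(1-\lambda)$ sends $[0,1]$ into itself; let $S^l$
be its $l$-fold composition. Since $\xi_{2i}+\xi_{2i+1}=1$ and
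$\xi_{2i}\xi_{2i+1}=\xi_i/4$, we have
$(1-\lambda/\xi_{2i})(1-\lambda/\xi_{2i+1})=1-S(\lambda)/\xi_i$. By induction,
the dyadic interval $D(i,l)=[i2^l,(i+1)2^l)$, with $i\ge1$, satisfies
\begin{equation}\label{eq:dyadic}
  \hat P_{D(i,l)}(\lambda)=1-S^l(\lambda)/\xi_i.
\end{equation}
In particular, for $\lambda\in(0,1]$,
\begin{equation}\label{eq:fejer}
  \hat P_{(0,n)}(\lambda)=\prod_{l=0}^{k-1}(1-S^l(\lambda))
  =\frac{S^k(\lambda)}{4^k\lambda}\in\big[0,\min\{1,\theta/\lambda\}\big].
\end{equation}
The following bound and its proof are due to He and
Jiang~\cite[Lemma~A.1]{HeJi26}, up to the order of the steps. We include the
argument for completeness.

\begin{lemma}\label{lem:window}
  For $\lambda\in[0,1]$ and $0\le s<t\le n$, we have
  $|\hat P_{(s,t)}(\lambda)|\le1+2m_{s,t}\lambda$.
\end{lemma}
\begin{proof}
We first show by induction on $l$ that every initial segment $J$ of $D(i,l)$
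satisfies $|\hat P_J(\lambda)|\le\max\{1,4^l\lambda/\xi_i\}$. This is clear for
$l=0$. If $J\subseteq D(2i,l-1)$, it follows from the hypothesis and
$\xi_{2i}\ge\xi_i/4$. Otherwise $J=D(2i,l-1)\cup J'$, where $J'$ is an initial
segment of $D(2i+1,l-1)$. If $4^{l-1}\lambda\le\xi_{2i+1}$, then
$|\hat P_{J'}(\lambda)|\le1$ and we are back in the previous case. If not, we
use~\eqref{eq:dyadic} and $\xi_{2i}\le1/2$ to bound the modulus of the product
over $D(2i,l-1)$ by $1/\xi_{2i}-1=\xi_{2i+1}/\xi_{2i}$. This gives
$|\hat P_J(\lambda)|\le4^{l-1}\lambda/\xi_{2i}\le4^l\lambda/\xi_i$.

Now suppose that $(s,t)$ contains an integer, and let $j=i2^l$, with $i$ odd,
be the one with the largest value of $\val$. Then $s\ge j-2^l$ and
$t\le j+2^l$. The interval $[j,t)$ is an initial segment of $D(i,l)$ and
$\xi_i\ge1/2$, so it contributes at most $\max\{1,2m_{s,t}\lambda\}$. The
binary expansion of $j-s-1<2^l$ splits $(s,j)$ into dyadic intervals $D(i',l')$
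whose lengths decrease from right to left, and each has $i'$ odd.
By~\eqref{eq:dyadic} and $\xi_{i'}\ge1/2$, each contributes a factor of modulus
at most one.
\end{proof}

We now account for the power $p$. For $\lambda\in(0,1]$ let
$\hat\lambda=\lambda^{1/p}\le\lambda$, so that
$h_j\lambda=(\hat\lambda/\xi_j)^p$. For all $w\ge0$ we have $|1-w^p|\le|1-w|$,
and for $w\ge1$ concavity gives the stronger bound $|1-w^p|\le p|1-w|$. Thus
\begin{equation}\label{eq:temper}
  |P_{s,t}(\lambda)|\le p^{N}\,|\hat P_{(s,t)}(\hat\lambda)|,
  \qquad\text{where}\quad N=\#\{j\in(s,t):h_j\lambda\ge1\}.
\end{equation}
Let $l$ be the smallest integer with $4^l\lambda\ge10$, so that
$2^l<7/\sqrt\lambda$. By~\eqref{eq:h}, every multiple of $2^l$ in $(s,t)$
counts toward $N$, and hence $N\ge(t-s)\sqrt\lambda/7-1$. Since
$p\le e^{-1/(2k)}$,
\begin{equation}\label{eq:decay}
  |P_{s,t}(\lambda)|\le2e^{-y/(14k)}\,|\hat P_{(s,t)}(\hat\lambda)|
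  \le2e^{-y/(14k)}(1+2m_{s,t}\lambda),\qquad y\defeq(t-s)\sqrt\lambda.
\end{equation}

We can now prove part (ii), which is trivial for $\lambda=0$. The second bound
follows from~\eqref{eq:decay} and~\eqref{eq:fejer}. For the third,
$m_{0,t}\le t^2$ gives
$|P_{0,t}(\lambda)|\le2e^{-y/(14k)}(1+2y^2)\lesssim k^2$. For the first, let
$h_{\max}=\max_jh_j$. If $\lambda h_{\max}\le1$, all factors of $P(\lambda)$
lie in $[0,1]$, and $1-P(\lambda)^2\ge\lambda h_{\max}\ge\lambda/(40\theta)$.
Otherwise $\hat\lambda\ge\min_{j<n}\xi_j\ge2\theta$, and \eqref{eq:temper}
and~\eqref{eq:fejer} give $|P(\lambda)|\le1/2$.

Finally, $\lambda+\theta\le(1+y^2)/(t-s)^2$. Maximizing over $y$
in~\eqref{eq:decay} therefore yields
\begin{equation}\label{eq:kernel}
  \max_{\lambda\in[0,1]}(\lambda+\theta)|P_{s,t}(\lambda)|
  \lesssim\frac{k^4}{(t-s)^2}+\frac{k^4m_{s,t}}{(t-s)^4}
  \le\frac{k^4}{(t-s)^2}+\sum_{s<j<t}\frac{k^4m_j}{(j-s)^2(t-j)^2}.
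\end{equation}

\subsection{The weights}

We define $u_1,\ldots,u_n$ recursively by
\begin{equation}\label{eq:u}
  u_t=\frac{n^2}{t^2}+\frac{1}{14k}\sum_{0<s<t}\frac{m_su_s}{(t-s)^2}.
\end{equation}
Clearly $u_t\ge1$, and $\sum_{s<t}m_su_s/(t-s)^2\le14k\,u_t$. Applying the
latter inequality twice gives
\[
  \sum_{0<s<j<t}\frac{m_su_s\,m_j}{(j-s)^2(t-j)^2}\le(14k)^2u_t.
\]
Together with~\eqref{eq:kernel} and $h_s\le2m_s$, these two bounds prove the
last inequality of part (iii). If $u_n\le2$, then \eqref{eq:u} also gives
$\sum_{s<n}m_su_s\le14kn^2$, and so $\sum_{s<n}h_su_s\le28k/\theta$.

It remains to prove that $u_n\le2$. Assign to a chain of integers
$s=j_0<j_1<\cdots<j_{m+1}=t$, with $m\ge0$, the weight
\[
  \prod_{i=1}^{m}\frac{4^{\val(j_i)}}{14k}\;\prod_{i=0}^{m}\frac{1}{(j_{i+1}-j_i)^2}.
\]
For multiples $s<t$ of $2^l$ in $[0,n]$, let $Z_l(s,t)$ be the total weight of
the chains from $s$ to $t$ whose interior points all have $\val(j_i)<l$.
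Unrolling~\eqref{eq:u} shows that $u_n=n^2Z_k(0,n)$. We claim that for
$0\le l\le k$,
\begin{equation}\label{eq:Z}
  Z_l(s,t)\le\frac{c_l}{(t-s)^2},\qquad\text{where}\quad
  c_l\defeq\Big(1-\frac{l}{2k}\Big)^{-1}.
\end{equation}
This holds with equality for $l=0$. For the inductive step, note that for every
integer $N\ge1$,
\[
  \sum_{0<i<N}\frac{1}{i^2(N-i)^2}
  =\frac1{N^2}\sum_{0<i<N}\Big(\frac1i+\frac1{N-i}\Big)^2\le\frac{7}{N^2}.
\]
After rescaling, this says that for multiples $s<t$ of $2^l$,
\[
  \sum_{s<j<t,\ 2^l\mid j}\frac{4^l}{(j-s)^2(t-j)^2}\le\frac{7}{(t-s)^2}.
\]
Cut each chain counted by $Z_{l+1}(s,t)$ at its interior points with
$\val(j)=l$. The pieces are chains counted by $Z_l$. If there are $m$ cut
points, we bound the $m+1$ pieces by~\eqref{eq:Z} and sum over the cut points
one at a time. This gives
\[
  Z_{l+1}(s,t)\le\sum_{m\ge0}\frac{c_l^{m+1}}{(t-s)^2}\Big(\frac{7}{14k}\Big)^m
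  =\frac{1}{(t-s)^2}\Big(\frac1{c_l}-\frac1{2k}\Big)^{-1}
  =\frac{c_{l+1}}{(t-s)^2},
\]
where the series converges because $c_l<2$ for $l<k$. Hence $u_n\le c_k=2$.

\section{Proofs of technical results from Section~\ref{sec:proofs}}

We retain the normalization and notation of Section~\ref{sec:proofs}. We use
repeatedly that every $y\in\R^d$ satisfies
\begin{equation}\label{eq:Ay}
  \norm{\As y}_k^2=\theta\,y^T\As^2(\As+\theta I)^{-1}y\le\theta\,y^T\As y.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:geometry}}\label{app:geometry}

Write $e=z-\s$, $\nu=\nu(z)$ and $X=X_k(z)\le1/100$. Since
$F(z)\le X^2\theta a^2$, formula~\eqref{eq:gap} implies
\begin{equation}\label{eq:three}
  e^T\As e\le2X^2\theta a^2,\qquad\nu^2r\le6X^2\theta a^2,\qquad
  \nu^2\norm{z}\le3X^2\theta a^2.
\end{equation}
If $\theta\ge r$, then $r^2\le a^2\le2r^2\le2\theta^2$. The first and third
claims are immediate, and the second follows from
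$\nu^2\le12X^2\theta r\le12X^2\theta^2$.

Suppose that $\theta<r$, so that $a^2=\norm{\s}_k^2+\theta r$. Let
$W=\As(\As+\theta I)^{-1}$; then $\norm{y}^2=\norm{y}_k^2+y^TWy$ for all $y$.
By~\eqref{eq:three} and~\eqref{eq:Ay}, we have
$\norm{\As e}_k\le\sqrt2X\theta a$ and
\[
  e^TWe\le2X^2a^2,\qquad
  |\s^TWe|\le\frac{\norm{\s}_k\norm{\As e}_k}{\theta}\le\sqrt2Xa^2,\qquad
  r|\nu|\le\sqrt6Xa^2.
\]
Next,
\[
  \norm{z}_k^2+\theta\norm{z}-a^2
  =(\norm{z}+r+\theta)\nu-2\s^TWe-e^TWe.
\]
As $\norm{z}+r+\theta\le6r$, the right-hand side has modulus at most $18Xa^2$.
Hence $a^2/2\le\norm{z}_k^2+\theta\norm{z}\le2a^2$, which proves the third
claim. The first follows from
\[
  \norm{e}^2\le(\norm{z}_k+\norm{\s}_k)^2+e^TWe\le9a^2.
\]
Finally, $\nu z=\grad f(z)-\As e$, so \eqref{eq:G} gives
$|\nu|\norm{z}_k\le2\sqrt2X\theta a$. Combining this with~\eqref{eq:three},
\[
  \nu^2a^2/2\le\nu^2(\norm{z}_k^2+\theta\norm{z})\le11X^2\theta^2a^2,
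\]
and so $|\nu|\le5X\theta$.

\subsection{Proof of Lemma~\ref{lem:block}}\label{app:block}

We compare the block with the linear iteration governed by
\[
  H\defeq\As+zz^T/\norm{z},
\]
where $H=\As$ if $z=0$. Since $\norm{z}\le4r$ and $\beta+5r\le1$, we have
$\mu I\preceq H\preceq I$. The following lemma shows that $H$ resists
perturbations in the direction $z$, and that the norm of the iterate cannot
change much unless its gradient does.

\begin{lemma}\label{lem:radial}
  Let $z$ be $k$-admissible.
  \begin{enumerate}[(a)]
  \item $\norm{(H+\theta I)^{-1}z}\le2\norm{z}/a$.
  \item If $\norm{x-z}\le a/8$, then
    $\big|\norm{x}-\norm{z}\big|\le\frac8a
    \big(\norm{\grad f(x)-\grad f(z)}+\theta\norm{x-z}\big)$.
  \end{enumerate}
\end{lemma}
\begin{proof}
Let $\hat a^2=\norm{z}_k^2+\theta\norm{z}+\theta^2$, so that
$\hat a\ge a/\sqrt2$ by Lemma~\ref{lem:geometry}.

For (a) we may assume $z\ne0$. We have
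$\norm{(\As+\theta I)^{-1}z}\le\norm{z}_k/\theta$, and the Sherman--Morrison
formula gives
\[
  \norm{(H+\theta I)^{-1}z}
  =\frac{\norm{(\As+\theta I)^{-1}z}}{1+\norm{z}_k^2/(\theta\norm{z})}
  \le\frac{\norm{z}\norm{z}_k}{\theta\norm{z}+\norm{z}_k^2}
  \le\frac{\norm{z}}{\hat a}.
\]
The last step uses $\norm{z}_k^2\hat a^2\le(\norm{z}_k^2+\theta\norm{z})^2$,
which holds because $\norm{z}_k\le\norm{z}$.

For (b), let $\Delta=x-z$, $w=\norm{x}-\norm{z}$ and
$V=\norm{\grad f(x)-\grad f(z)}+(\theta+|w|)\norm{\Delta}$. By
Lemma~\ref{lem:geometry}, both $|\nu(z)|$ and $|\nu(x)|$ are at most
$\theta+|w|$. Identity~\eqref{eq:secant-inner} therefore gives
\[
  \Delta^T\As\Delta+\tfrac12w^2\norm{z}\le V\norm{\Delta}\le V^2/\theta.
\]
Solving~\eqref{eq:secant} for $wz$ and using~\eqref{eq:Ay}, we get
$|w|\norm{z}_k\le V+\norm{\As\Delta}_k\le2V$. Also
$|w|\theta\le\theta\norm{\Delta}\le V$. Together these bounds give
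$w^2\hat a^2\le7V^2$, and so $|w|a\le4V$. Subtracting
$4|w|\norm{\Delta}\le|w|a/2$ from both sides finishes the proof.
\end{proof}

\paragraph{An exact recursion.} Write $X=X_k(z)\le1/(C_0k^{15})$ and
\[
  g_t=\grad f(y_t),\qquad\Delta_t=y_t-z,\qquad
  w_t=\norm{y_t}-\norm{z},\qquad\nu_t=\nu(y_t)=\nu_1+w_t.
\]
Recall that $G\le\sqrt2X\theta a$ and $|\nu_1|\le5X\theta$. Let
$\omega(x)=\norm{x}-z^Tx/\norm{z}$; if $z=0$, all terms involving $\omega$
below are absent. By~\eqref{eq:secant},
\[
  \tilde g_t\defeq g_t-\nu_t\Delta_t=g_1+H\Delta_t+\omega(y_t)z.
\]
Since $\Delta_{t+1}-\Delta_t=-h_t(\tilde g_t+\nu_t\Delta_t)$, we have
$\tilde g_{t+1}=(I-h_tH)\tilde g_t+(H+\theta I)E_t$, where
\[
  E_t\defeq(H+\theta I)^{-1}
  \big[(\omega(y_{t+1})-\omega(y_t))z-h_t\nu_tH\Delta_t\big].
\]
Consequently
\begin{equation}\label{eq:duhamel}
  g_t-P_{0,t}(H)g_1=\nu_t\Delta_t+\sum_{s=1}^{t-1}P_{s,t}(H)(H+\theta I)E_s.
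\end{equation}

\paragraph{The gradient envelope.} By Lemma~\ref{lem:schedule}(ii), there is
$\Gamma$ with $1\le\Gamma\lesssim k^2$ such that $\norm{P_{0,t}(H)}\le\Gamma$
for all $t$. We prove by induction on $t$ that
\begin{equation}\label{eq:envelope}
  \norm{g_t}\le2\Gamma Gu_t\qquad\text{for }1\le t\le n.
\end{equation}
Assume this for all $s<t$. By Lemma~\ref{lem:schedule}(iii),
\begin{equation}\label{eq:length}
  \sum_{s<t}h_s\norm{g_s}\le\ell\defeq\frac{56k\Gamma G}{\theta}
  \lesssim\frac{k^3G}{\theta}\lesssim k^3Xa.
\end{equation}
Thus $\norm{\Delta_s}\le\ell\le a/8$ for all $s\le t$, and
Lemma~\ref{lem:radial}(b) gives
\begin{equation}\label{eq:w}
  |w_s|\lesssim\frac{\norm{g_s}+k^3G}{a}\qquad\text{for }s\le t.
\end{equation}
For $s<t$, the inductive hypothesis and $u_s\ge1$ now imply
\[
  |\nu_s|+\frac{\norm{g_s}}{a}\lesssim X\theta+\frac{k^3Gu_s}{a}
  \lesssim k^3X\theta u_s.
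\]
At $x\ne0$ we have $\grad\omega(x)=x/\norm{x}-z/\norm{z}$, whose norm is at
most $2\norm{x-z}/\norm{z}$. So $\omega$ is $(2\ell/\norm{z})$-Lipschitz on the
ball of radius $\ell$ about $z$. With Lemma~\ref{lem:radial}(a), this yields
\[
  \norm{E_s}\le h_s\ell\left(\frac{4\norm{g_s}}{a}+|\nu_s|\right)
  \lesssim k^6XG\,h_su_s\qquad\text{for }s<t.
\]
By Lemma~\ref{lem:schedule}(iii), the sum in~\eqref{eq:duhamel} has norm
$O(k^{12}XGu_t)$. By~\eqref{eq:length} and~\eqref{eq:w}, the other term obeys
\[
  \norm{\nu_t\Delta_t}\le\ell(|\nu_1|+|w_t|)\lesssim k^3X\norm{g_t}+k^6XG.
\]
Hence
\begin{equation}\label{eq:pre}
  \norm{g_t-P_{0,t}(H)g_1}\lesssim k^{12}XGu_t+k^3X\norm{g_t}.
\end{equation}
For large $C_0$ this gives
$\norm{g_t}\le\Gamma G+\frac13Gu_t+\frac13\norm{g_t}$, which
implies~\eqref{eq:envelope} and completes the induction.
Substituting~\eqref{eq:envelope} back into~\eqref{eq:pre} and~\eqref{eq:w}, we
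obtain, for all $t\le n$,
\begin{equation}\label{eq:error}
  \norm{g_t-P_{0,t}(H)g_1}\lesssim k^{12}XGu_t\qquad\text{and}\qquad
  |w_t|\lesssim k^3Gu_t/a.
\end{equation}

Part (i) of Lemma~\ref{lem:block} is~\eqref{eq:length} with $t=n$. Part (ii)
follows from~\eqref{eq:error} and $\sum_{t<n}h_tu_t\le28k/\theta$. Part (iv)
follows from~\eqref{eq:error} with $t=n$, since $u_n\le2$ and
$\norm{P(H)}\le2e^{-n\sqrt\mu/(14k)}$.

\paragraph{Decrease of the potential.} Let
$Q(\lambda)=\sum_{t<n}h_tP_{0,t}(\lambda)$, so that
$\lambda Q(\lambda)=1-P(\lambda)$. By~\eqref{eq:error},
\begin{equation}\label{eq:end}
  \norm{\Delta_n+Q(H)g_1}\lesssim\frac{k^{13}XG}{\theta},\qquad
  \norm{g_n-P(H)g_1}\lesssim k^{12}XG,\qquad
  |w_n|\lesssim k^3X\theta.
\end{equation}
The trapezoid rule is exact for the quadratic part of $f$, and expanding the
cubic part gives the identity
\[
  f(y_n)-f(z)=\frac12(g_1+g_n)^T\Delta_n+\frac{w_n^3}{12}
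  -\frac{w_n}{4}\norm{\Delta_n}^2.
\]
As $|w_n|\le\norm{\Delta_n}\lesssim k^3G/\theta$, the last two terms are
$O(k^9XG^2/\theta)$. In the first term we replace $g_n$ by $P(H)g_1$, at a cost
of $O(k^{15}XG^2/\theta)$. We then replace $\Delta_n$ by $-Q(H)g_1$, at a cost
of $O(k^{13}XG^2/\theta)$, because $\norm{P(H)}\le1$. Similarly,
\eqref{eq:end} gives $\norm{g_n}^2\le\norm{P(H)g_1}^2+O(k^{12}XG^2)$.
Altogether,
\[
  \Phi_k(y_n)-\Phi_k(z)\le-\frac12g_1^T
  \left[(I+P(H))Q(H)+\frac{I-P(H)^2}{\theta}\right]g_1
  +O\left(\frac{k^{15}XG^2}{\theta}\right).
\]
By Lemma~\ref{lem:schedule}(ii), for $\lambda\in(0,1]$,
\[
  (1+P(\lambda))Q(\lambda)+\frac{1-P(\lambda)^2}{\theta}
  =(1-P(\lambda)^2)\frac{\lambda+\theta}{\lambda\theta}\ge\frac{1}{40\theta},
\]
and the lower bound extends to $\lambda=0$ by continuity. Since
$k^{15}X\le1/C_0$, we conclude that
\[
  \Phi_k(y_n)-\Phi_k(z)\le-\left(\frac1{80}-O\Big(\frac1{C_0}\Big)\right)
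  \frac{G^2}{\theta}\le-\frac{G^2}{100\theta}
\]
for large $C_0$. This proves part (iii).

\end{document}
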